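# Prescribing Regular and Singular Regular Subgradients of Marginal Functions with Applications to Calculus and Parametric Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which pairs of set-valued fields are the regular (Fréchet) subdifferential and the singular regular subdifferential of a marginal function on $\mathbb R^n$, up to a null set of an arbitrarily given measure. The answer consists of pointwise conditions involving two tangent objects of the measure: its decomposability bundle and its essential tangent cone. These conditions are necessary for every function, and each pair satisfying them is realized by a continuous marginal function. As applications, we identify the measures for which exact sum rules hold almost everywhere without qualification conditions, give sharp size bounds for the sets carrying singular subgradients, and characterize the continuous fields of singular directions of $C^1$ programs. We also construct a compact set of Hausdorff dimension one on which no function has nonzero singular regular subgradients everywhere.

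**Keywords:** Variational analysis, marginal functions, singular regular subdifferential, Lusin type theorems, decomposability bundle, variational calculus

## 1 Introduction

This paper concerns the *marginal function* and the *solution mapping*
$$
\mu(x):=\inf\{\varphi(x,y)\mid y\in G(x)\},\qquad M(x):=\{y\in G(x)\mid \varphi(x,y)=\mu(x)\}\tag{1.1}
$$
generated by a cost $\varphi:\mathbb R^n\times\mathbb R^m\to\bar{\mathbb R}:=(-\infty,\infty]$ and a constraint mapping $G:\mathbb R^n\rightrightarrows\mathbb R^m$.

The regular subdifferential $\widehat\partial\mu(x)$ collects the linear lower estimates for the growth of the optimal value. The singular regular subdifferential $\widehat\partial^\infty\mu(x)$, studied in [10, 15], detects half-spaces of perturbations along which this value grows at an infinite rate. Extending [14], Hai, Lara, and Mordukhovich [10, Theorem 4.1] proved the coderivative formulas
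$$
\widehat\partial\mu(x)=\nabla_x\varphi(x,y)+\widehat D^*G(x,y)\big(\nabla_y\varphi(x,y)\big),\qquad \widehat\partial^\infty\mu(x)=\widehat D^*G(x,y)(0)
$$
for differentiable costs and $y\in M(x)$. They assume a nearly-isolated calmness property of $G$ or an upper Lipschitzian selection of $M$.

Each of their assumptions makes $\mu$ calm at $x$ relative to its domain. Hence both sides of the second formula are $\{0\}$ whenever $\mu$ is finite near $x$. Yet finite marginal functions can have nonzero singular subgradients, as $\min\{y\mid y^3\ge x\}=x^{1/3}$ does at the origin. It is natural to ask where such subgradients can appear, which way they can point, and how they are tied to the regular ones:

*Which pairs of fields $x\mapsto(D(x),K(x))$ have the form $(\widehat\partial\mu(x),\widehat\partial^\infty\mu(x))$?*

Lebesgue measure does not see nonzero singular subgradients, so we answer the question up to null sets of an *arbitrary* finite Borel measure $\nu$.

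The closest earlier results are of two kinds. The first kind bounds exceptional sets, as in the classical theory of contingents [17, Chapter IX] and the results of Benoist [4] and Zajíček [19] on points with large subdifferentials. The second kind prescribes derivatives. Alberti [1] and Moonens and Pfeffer [13] prescribe gradients for Lebesgue measure, while Marchese and Schioppa [12] and De Masi and Marchese [7] do so for general measures. In [12], nonlinear blow-ups of Lipschitz functions are also prescribed along sequences of scales. This does not determine the regular subdifferential, which depends on all scales. The inverse problem for Clarke subdifferentials of Lipschitz functions is treated in [5]. In all these prescription results the singular subdifferential is trivial at the points concerned. We know of no earlier characterization of either field in our question.

We proceed as follows. Section 2 defines the *essential tangent cone* $T_\nu(x)$ and recalls the *decomposability bundle* $V_\nu(x)$ of Alberti and Marchese [3].

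Section 3 adapts classical arguments to obtain restrictions valid for every function. Differences of regular subgradients are orthogonal to $T_\nu$. Singular subgradients are orthogonal to curves, which leads to orthogonality to $V_\nu$. Moreover, no direction of $T_\nu$ has inner products of opposite signs with two singular subgradients.

Section 4 contains the main result, Theorem 4.5: apart from an elementary compatibility between $D$ and $K$, *there are no other restrictions*, even for continuous marginal functions.

Section 5 applies this to exact sum rules and to the size of singular sets. Section 6 treats programs with $C^1$ data and shows that the passage from measures to Lebesgue null sets fails when $n\ge2$. Section 7 lists some remaining questions.

## 2 Preliminaries and Basic Definitions

All norms are Euclidean. We write $K^\circ$ for the polar cone, $K^\perp$ for the orthogonal complement, $\operatorname{rec}D$ for the recession cone, $\sigma_D$ for the support function, $\delta_S$ for the indicator function, and $d(\cdot,E)$ for the distance function.

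A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. It is subadditive and satisfies $\omega(\lambda t)\le\max\{1,\lambda\}\omega(t)$. Every bounded function on $(0,\infty)$ that tends to zero at the origin is majorized by a modulus.

The *paratingent cone* $P(x;E)$ consists of the limits of $(v_j-u_j)/t_j$, where $t_j\downarrow0$ and $u_j,v_j\in E$ tend to $x$. Requiring $u_j=x$ gives the *contingent cone* $T(x;E)$, whose polar is the *regular normal cone* $\widehat N(x;E)$. For $f:\mathbb R^n\to\bar{\mathbb R}$ and $x\in\operatorname{dom}f$, the contingent cone to $\operatorname{epi}f$ at $(x,f(x))$ is the epigraph of the *subderivative*
$$
df(x)(h):=\liminf_{t\downarrow0,\ h'\to h}\frac{f(x+th')-f(x)}t;
$$
see [16, Chapter 8]. The sets $\widehat\partial f(x)$ and $\widehat\partial^\infty f(x)$ consist of those $x^*$ for which $(x^*,-1)$ and $(x^*,0)$, respectively, are regular normals to $\operatorname{epi}f$ at this point. Therefore
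$$
\widehat\partial f(x)=\{x^*\mid\langle x^*,\cdot\rangle\le df(x)\},\qquad \widehat\partial^\infty f(x)=\{h\mid df(x)(h)<\infty\}^\circ.\tag{2.1}
$$

Every continuous $f:\mathbb R^n\to\mathbb R$ is a marginal function with $m=1$ and $C^\infty$ data. Indeed, take $\varphi(x,y):=y$ and $G(x):=\{y\mid c(x,y)\le0\}$, where $c\ge0$ is a $C^\infty$ function vanishing exactly on $\operatorname{epi}f$.

Throughout, $\nu$ is a completed finite Borel measure on $\mathbb R^n$. Since only null sets matter, this covers all Radon measures. The abbreviation "a.e." refers to $\nu$ for points of $\mathbb R^n$ and to Lebesgue measure for parameters of curves.

A *field* is a closed-valued mapping $D$ into $\mathbb R^n$. It is *measurable* or *continuous* if all the functions $x\mapsto d(q,D(x))$ are so. This continuity is that of Painlevé and Kuratowski. By Lusin's theorem applied for $q\in\mathbb Q^n$, a measurable field with nonempty values is continuous on compact sets of nearly full measure. If $f$ is lower semicontinuous, the $\varepsilon$–$\delta$ definition of regular normals shows that both fields in (2.1) have Borel graphs. They are then measurable by [16, Theorem 14.8].

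Let $\mathcal U$ be the countable family of double cones $U=\{th\mid t\ne0,\ h\in B\}$, where $B$ is an open ball with rational center and radius whose closure misses the origin. A set $S$ *avoids* $U$ if $(S-S)\cap U=\emptyset$. In this case its closure also avoids $U$.

**Definition 2.1 (essential tangent cone).** For $U\in\mathcal U$, choose a set $S_U$ of maximal measure among the countable unions of compact sets avoiding $U$. The *essential tangent cone* of $\nu$ at $x$ is
$$
T_\nu(x):=\mathbb R^n\setminus\bigcup\{U\in\mathcal U\mid x\in S_U\}.
$$

By maximality, every set avoiding $U$ is contained in $S_U$ up to a null set. Thus $T_\nu$ is a field of closed symmetric cones that is uniquely determined a.e. It is measurable, because $T_\nu(x)$ misses a compact set exactly when that set is covered by finitely many $U$ with $x\in S_U$.

**Lemma 2.2 (essential and paratingent cones).** *For every $\varepsilon>0$ there is a compact set $E$ such that $\nu(\mathbb R^n\setminus E)<\varepsilon$ and $P(x;E)\subset T_\nu(x)$ for all $x\in E$. For any set $E$, the opposite inclusion holds at a.e. $x\in E$.*

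*Proof.* Enumerate $\mathcal U=\{U_j\}$. By inner regularity, there are finitely many disjoint compact sets, each avoiding $U_j$ or missing $S_{U_j}$, whose union $E_j$ has complement of measure less than $2^{-j}\varepsilon$. Put $E:=\bigcap_jE_j$. If $x\in E\cap S_{U_j}$, then a relative neighborhood of $x$ in $E$ avoids $U_j$, and so $P(x;E)\cap U_j=\emptyset$.

For the second assertion, let $h\notin P(x;E)$. Then $E\cap B$ avoids $U$ for some $U\in\mathcal U$ containing $h$ and some rational ball $B$ containing $x$. There are countably many such pairs $(U,B)$, and each set $(E\cap B)\setminus S_U$ is null. ∎

The *decomposability bundle* $V_\nu$ [3, §2.6] is the a.e. smallest Borel field of subspaces with the following property. Whenever a measurable family of $1$-rectifiable sets $R_s$ satisfies $\int\mathcal H^1|_{R_s}\,ds\ll\nu$, the approximate tangent line to $R_s$ at $x$ lies in $V_\nu(x)$ for almost every $s$ and $\mathcal H^1$-almost every $x\in R_s$.

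If $\nu\ll\mathcal H^k|_R$ for a $k$-rectifiable set $R$, then $V_\nu$ is the tangent plane to $R$ [3, Section 2]. In particular, $V_\nu=\mathbb R^n$ for absolutely continuous $\nu$. By De Philippis and Rindler [8, Theorem 1.14], combined with [3, Theorem 1.1], we have
$$
V_\nu(x)\ne\mathbb R^n\quad\text{almost everywhere for the singular part of }\nu.\tag{2.2}
$$

We say that a field of subspaces $W$ is *tangent to curves on $S$* if every Lipschitz curve $\gamma:\mathbb R\to\mathbb R^n$ satisfies $\gamma'(t)\in W(\gamma(t))$ for a.e. $t\in\gamma^{-1}(S)$. The next lemma restates results of [3] in these terms.

**Lemma 2.3 (decomposability bundle via curves).** *The field $V_\nu$ is tangent to curves on a set of full measure. Every measurable field of subspaces with this property contains $V_\nu$ a.e.*

*Proof.* By [3, Theorem 1.1(ii)], there are a Lipschitz function $g$ and a set $S$ of full measure such that $g$ has no derivative at $x\in S$ in any direction outside $V_\nu(x)$. Whenever $\gamma$ and $g\circ\gamma$ are differentiable at $t$, the function $g$ has a derivative at $\gamma(t)$ in the direction $\gamma'(t)$. This proves the first assertion.

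In the definition of $V_\nu$, almost every $R_s$ lies in a given set of full measure up to an $\mathcal H^1$-null set. Covering $R_s$ by Lipschitz curves and using the minimality of $V_\nu$ gives the second assertion. ∎

The last lemma is part of [12, Theorem 2.1], which extends [1] to general measures.

**Lemma 2.4 (Lusin theorem for gradients).** *For every Borel mapping $p:\mathbb R^n\to\mathbb R^n$ and every $\varepsilon>0$, there is $g\in C^1(\mathbb R^n)$ such that $\nabla g=p$ outside a set of measure less than $\varepsilon$.*

## 3 Estimates for Regular and Singular Regular Subgradients

The following restrictions require neither semicontinuity nor measurability of the function.

**Theorem 3.1 (restrictions on subgradients).** *Let $f:\mathbb R^n\to\bar{\mathbb R}$ be arbitrary, and put $D:=\widehat\partial f$ and $K:=\widehat\partial^\infty f$ on $\operatorname{dom}f$.*

**(i)** *If $D(x)\ne\emptyset$, then $K(x)=\operatorname{rec}D(x)$. If $D(x)=\emptyset$, then $K(x)\ne\mathbb R^n$.*

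**(ii)** *The field $K^\perp$ is tangent to curves on $\operatorname{dom}f$.*

**(iii)** *For a.e. $x\in\operatorname{dom}f$ we have*
$$
D(x)-D(x)\subset T_\nu(x)^\perp\quad\text{and}\quad T_\nu(x)\subset K(x)^\circ\cup(-K(x)^\circ).
$$

*Proof.* The first part of (i) holds because the regular normal cone to the epigraph is a closed convex cone. If $K(x)=\mathbb R^n$, then $df(x)(h)=\infty$ for all $h\ne0$. By compactness of the unit sphere, $(f(u)-f(x))/\|u-x\|\to\infty$ as $u\to x$, and hence $D(x)=\mathbb R^n$.

To prove (ii), suppose that $\gamma'(t)$ exists and is not orthogonal to $K(\gamma(t))$. By (2.1), the subderivative equals $\infty$ at $\gamma'(t)$ or at $-\gamma'(t)$. Thus the finite function $\arctan\circ f\circ\gamma$ has an infinite one-sided derivative at $t$. For an arbitrary finite function of one variable, such points form a Lebesgue null set [17, Chapter IX, Theorem 4.4].

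For (iii), fix $a\in\mathbb Q^n$, $U\in\mathcal U$, and $j\in\mathbb N$. Consider the points $x\in\operatorname{dom}f$ satisfying
$$
f(x+w)>f(x)+\langle a,w\rangle\quad\text{for all }w\in U\text{ with }\|w\|<1/j.\tag{3.1}
$$
Two such points at distance less than $1/j$ cannot differ by a vector of $U$, as we see by adding their inequalities. Hence almost all of them belong to $S_U$. Discard the exceptional null sets for all triples $(a,U,j)$. At each remaining point we claim that
$$
df(x)(h)\le-df(x)(-h)\quad\text{for all }h\in T_\nu(x)\setminus\{0\}.\tag{3.2}
$$
Otherwise choose $a\in\mathbb Q^n$ with $-df(x)(-h)<\langle a,h\rangle<df(x)(h)$. Then (3.1) holds for some $j$ and some $U$ containing $h$. Therefore $x\in S_U$, contradicting $h\in T_\nu(x)$.

By (3.2), any $x_1^*,x_2^*\in D(x)$ satisfy $\langle x_1^*,h\rangle\le\langle x_2^*,h\rangle$, and equality follows by symmetry. Also, $df(x)(h)$ and $df(x)(-h)$ cannot both equal $\infty$. Thus $h$ or $-h$ belongs to $K(x)^\circ$. ∎

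## 4 Exact Realization of Regular and Singular Regular Subdifferentials

We first prescribe subdifferentials on a nonempty compact set $E$, writing $d(u):=d(u,E)$. The first lemma allows us to work with extended-real-valued functions and to restore continuity afterwards.

**Lemma 4.1 (continuous replacement).** *Let $F:\mathbb R^n\to\bar{\mathbb R}$ be lower semicontinuous at each point of $E$, and let $F|_E$ be finite and continuous. Then there is a continuous $f:\mathbb R^n\to\mathbb R$ such that $f(x)=F(x)$ and $df(x)=dF(x)$ for all $x\in E$.*

*Proof.* Truncating $F$ at levels strictly above and below $F(E)$ does not change its epigraph near the points $(x,F(x))$, $x\in E$. After an increasing affine change of values, we may therefore suppose that $0\le F\le1$, with $F<1$ on $E$. Let $\omega$ be a modulus of continuity of $F|_E$. Define
$$
\pi_w(r):=\begin{cases}\omega(r)+\sqrt{\omega(r)},&w\in E,\\ r/\min\{d(w)/2,\ d(w)^2\},&w\notin E,\end{cases}
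\qquad f(u):=\inf_{w\in\mathbb R^n}\min\{1,\ F(w)+\pi_w(\|u-w\|)\}.
$$
A term with $w\notin E$ can be less than $1$ only if
$$
\tfrac23d(u)\le d(w)\le2d(u)\quad\text{and}\quad\|u-w\|\le4d(u)^2.\tag{4.1}
$$
For $w,x\in E$, subadditivity gives
$$
F(w)+\pi_w(\|u-w\|)\ge F(x)-\omega(\|u-x\|)+\sqrt{\omega(\|u-w\|)}.\tag{4.2}
$$
It follows that $f=F$ on $E$, while $f\le F$ everywhere.

On a ball at positive distance from $E$, the terms defining $f$ are uniformly Lipschitz by (4.1). At $x\in E$, upper semicontinuity of $f$ follows by taking $w=x$. Lower semicontinuity follows from (4.1), (4.2), and that of $F$. Thus $f$ is continuous, and $df(x)\le dF(x)$ on $E$.

For the opposite inequality, let $u_j=x+t_jh_j$ with $t_j\downarrow0$, $h_j\to h$, and $f(u_j)\le f(x)+\beta t_j$ for some $\beta\in\mathbb R$. For large $j$, choose $w_j$ such that
$$
F(w_j)+\pi_{w_j}(r_j)\le f(u_j)+t_j^2<1,\qquad r_j:=\|u_j-w_j\|.
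$$
If $w_j\notin E$, then $r_j=O(t_j^2)$ by (4.1). If $w_j\in E$, then (4.2) gives $\sqrt{\omega(r_j)}=O(\omega(t_j))$. Hence $\omega(r_j)=o(\omega(t_j))$, and concavity yields $r_j=o(t_j)$. In both cases $(w_j-x)/t_j\to h$, and so $dF(x)(h)\le\beta$. ∎

The second lemma realizes sets of subgradients orthogonal to $E$.

**Lemma 4.2 (subgradients orthogonal to a set).** *Let $D$ be a continuous field of convex sets on $E$ with $0\in D(x)\subset T(x;E)^\perp$. Then*
$$
F(u):=\inf\{\sigma_{D(z)}(u-z)\mid z\in E,\ \|u-z\|\le2d(u)\}
$$
*is nonnegative, vanishes on $E$, and satisfies $\widehat\partial F(x)=D(x)$ for all $x\in E$.*

*Proof.* Only the last assertion needs verification. Fix $x\in E$ and $x^*\in D(x)$. Every $z$ allowed in the infimum satisfies $\|u-z\|\le2\|u-x\|$ and $\|z-x\|\le3\|u-x\|$. By continuity of $D$ and $x^*\perp T(x;E)$, we have uniformly in such $z$ that
$$
\sigma_{D(z)}(u-z)\ge\langle x^*,u-z\rangle-d(x^*,D(z))\|u-z\|=\langle x^*,u-x\rangle+o(\|u-x\|).
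$$
Thus $x^*\in\widehat\partial F(x)$.

For the opposite inclusion it suffices to show that $dF(x)(h)\le\sigma_{D(x)}(h)$ for all $h$. Take $t_j\downarrow0$ and points $z_j\in E$ nearest to $x+t_jh$. Along a subsequence, $(z_j-x)/t_j\to a\in T(x;E)$. If $a=h$, then $dF(x)(h)\le0\le\sigma_{D(x)}(h)$.

Otherwise put $b:=h-a\ne0$. Convergence of nonempty closed convex sets implies epi-convergence of their support functions [16, Corollary 11.35]. Hence there are $b_j\to b$ with
$$
\limsup_j\sigma_{D(z_j)}(b_j)\le\sigma_{D(x)}(b)=\sigma_{D(x)}(h).
$$
The points $u_j:=z_j+t_jb_j=x+t_jh+o(t_j)$ satisfy $d(u_j)=t_j\|b\|+o(t_j)$. So $z_j$ is allowed in the infimum defining $F(u_j)$ for large $j$, and $F(u_j)\le t_j\sigma_{D(z_j)}(b_j)$. ∎

To produce singular subgradients that are not orthogonal to $E$, we need infinite slopes along $E$ itself. We obtain them by summing the *width functions* of Alberti, Csörnyei, and Preiss [2]. Related uses and patchings of these functions appear in [3, 7, 11].

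**Lemma 4.3 (infinite slopes in prescribed directions).** *Let $e$ be a continuous unit vector field on $E$ such that $e^\perp$ is tangent to curves on $E$. Then there is a continuous $g:\mathbb R^n\to\mathbb R$, of class $C^\infty$ outside $E$, such that*
$$
\lim_{u\to x,\ t\downarrow0,\ h'\to h}\frac{g(u+th')-g(u)}t=\infty\quad\text{whenever }x\in E\text{ and }\langle e(x),h\rangle>0.\tag{4.3}
$$

*Proof.* Fix $j\in\mathbb N$. Cover $E$ by finitely many open balls $B_i$ with centers $x_i\in E$ and radii less than $1/j$. Choose them so that $\|e-e_i\|<1/j$ on $E_i:=E\cap\operatorname{cl}B_i$, where $e_i:=e(x_i)$. Take $C^\infty$ functions $\phi_i\ge0$ supported in $B_i$ with $\sum_i\phi_i=1$ on $E$.

Let $C_i:=\{h\mid\langle e_i,h\rangle\ge\|h\|/j\}$, and let $\Gamma_i$ consist of the $j$-Lipschitz curves $\gamma:\mathbb R\to\mathbb R^n$ with $\langle e_i,\gamma(t)\rangle=t$ for all $t$. For such a curve, $\langle e(x),\gamma'(t)\rangle>0$ whenever $x\in E_i$ and the derivative exists. Hence $\gamma^{-1}(E_i)$ is null.

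Given $\eta>0$, there is an open set $O\supset E_i$ in which every $\gamma\in\Gamma_i$ spends time at most $\eta$. Otherwise we could find curves spending time greater than $\eta$ in shrinking neighborhoods of $E_i$, with all these times in one bounded interval. By the Arzelà–Ascoli theorem, a limit curve in $\Gamma_i$ would spend time at least $\eta$ in every neighborhood of $E_i$, and hence in $E_i$.

Let $w(u)$ be the supremum, over the curves in $\Gamma_i$ through $u$, of the time spent in $O$ before reaching $u$. Then $0\le w\le\eta$. Translating curves and using Fatou's lemma shows that $w$ is lower semicontinuous. Continuing a curve from $u$ along a ray shows that, for $h\in C_i$,
$$
w(u+h)\ge w(u),\qquad\text{and}\qquad w(u+h)\ge w(u)+\langle e_i,h\rangle\ \text{ if }[u,u+h]\subset O.
$$
A sufficiently fine mollification $w_i$ of $w$ therefore satisfies $0\le w_i\le\eta$ and, for all $h\in C_i$,
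$$
\langle\nabla w_i,h\rangle\ge0\ \text{ on }\mathbb R^n,\qquad\langle\nabla w_i,h\rangle\ge\langle e_i,h\rangle\ \text{ on }E_i.
$$
Put $g_j:=\sum_i\phi_iw_i$, taking $\eta$ so small that $g_j\le2^{-j}$ and $\|\sum_iw_i\nabla\phi_i\|\le2^{-j}$. The series $g:=\sum_jg_j$ converges uniformly and is locally finite outside $E$.

Now let $x\in E$ and $\langle e(x),h\rangle=2c>0$. There are $j_0$ and a neighborhood of $(x,h)$ with the following property. If $j\ge j_0$ and $(u,h')$ is in this neighborhood, then $h'\in C_i$ and $\langle e_i,h'\rangle\ge c$ for every ball $B_i$ of the $j$th cover containing $u$. Consequently,
$$
\langle\nabla g_j(u),h'\rangle\ge-2^{-j}\quad\text{and}\quad\langle\nabla g_j(x),h\rangle\ge c-2^{-j}\qquad(j\ge j_0).
$$
For every $J\ge j_0$, the lower limit in (4.3) is thus at least $\sum_{j\le J}\langle\nabla g_j(x),h\rangle-1$. This tends to infinity with $J$. ∎

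The next lemma passes from rays to general cones. We keep the values of $g$ on $E$ and propagate them horizontally along the polar cones.

**Lemma 4.4 (prescribed singular cones).** *Let $K$ be a continuous field of convex cones on $E$, none of which is a subspace. Suppose that $K^\perp$ is tangent to curves on $E$ and that $P(x;E)\subset K(x)^\circ\cup(-K(x)^\circ)$ for all $x\in E$. Then there is a continuous $f:\mathbb R^n\to\mathbb R$ with $\widehat\partial^\infty f(x)=K(x)$ for all $x\in E$.*

*Proof.* Let $\{q_j\}$ be dense in the unit ball, and let $\Pi$ denote the metric projection. The vector $\sum_j2^{-j}\Pi_{K(x)}(q_j)$ belongs to $K(x)$ and depends continuously on $x$. It has a negative inner product with each element of $K(x)^\circ\setminus K(x)^\perp$. Since $K(x)$ is not a subspace, the latter set is nonempty, and hence dense in $K(x)^\circ$. Normalization gives a continuous unit field $e(x)\in K(x)$ such that
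$$
\langle e(x),h\rangle<0\quad\text{for all }h\in K(x)^\circ\setminus K(x)^\perp.\tag{4.4}
$$
Take $g$ from Lemma 4.3 for this field.

We claim that some modulus $\omega$ satisfies
$$
\langle x^*,z-x\rangle\le r\omega(r),\qquad\langle x^*,h\rangle\le\|h\|\omega(r),\qquad\|e(x)-e(z)\|\le\omega(r)\tag{4.5}
$$
for all $x,z\in E$, all unit $x^*\in K(x)$, all $h\in K(z)^\circ$, and all $r\ge\max\{\|z-x\|,\ g(z)-g(x)\}$. The last two estimates follow from continuity and compactness. If no modulus satisfied the first one, there would be such data with $r_j\downarrow0$ and $\langle x_j^*,z_j-x_j\rangle\ge cr_j$ for some $c>0$. Along a subsequence,
$$
x_j\to x,\qquad x_j^*\to x^*\in K(x),\qquad(z_j-x_j)/r_j\to v\in P(x;E).
$$
Since $\langle x^*,v\rangle>0$, we get $-v\in K(x)^\circ\setminus K(x)^\perp$, and so $\langle e(x),v\rangle>0$. Then (4.3) contradicts $g(z_j)-g(x_j)\le r_j$. This proves the claim.

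Call a pair $(z,h)$ *admissible* if
$$
z\in E,\qquad h\in K(z)^\circ,\qquad\omega(\|h\|)\le\tfrac1{256},\qquad\langle e(z),h\rangle\le-\|h\|\sqrt{\omega(\|h\|)}.
$$
Define $F(u):=\inf\{g(z)\mid(z,u-z)\text{ is admissible}\}$, with $\inf\emptyset=\infty$.

Fix $x\in E$ and a unit vector $x^*\in K(x)$. Let $u=z+h$ with $(z,h)$ admissible, and let $t\ge\max\{\|u-x\|,\ g(z)-g(x)\}$. Applying (4.5) with $s:=\|h\|$ and $r:=t+s$ gives
$$
\langle x^*,u-x\rangle\le2r\omega(r),\qquad -t\le\langle e(x),u-x\rangle\le2r\omega(r)-s\sqrt{\omega(s)}.
$$
If $s\le t$, then $2r\omega(r)\le8t\omega(t)$. If $s>t$, then $2r\omega(r)\le8s\omega(s)\le\frac12s\sqrt{\omega(s)}$. In the latter case we obtain $s\sqrt{\omega(s)}\le2t$, and therefore $2r\omega(r)\le16t\sqrt{\omega(s)}$. Thus $t=0$ forces $h=0$, and uniformly over the pairs in question we have
$$
\|h\|\to0\quad\text{and}\quad\langle x^*,u-x\rangle\le o(t)\quad\text{as }t\downarrow0.\tag{4.6}
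$$

The pair $(x,0)$ is admissible, so the case $t=0$ shows that $F(x)=g(x)$. If $u\to x$ and $g(z)\le g(x)$, then (4.6) with $t=\|u-x\|$ gives $z\to x$. Hence $F$ is lower semicontinuous at $x$.

If $dF(x)(v)<\infty$, there are $t_j\downarrow0$, $v_j\to v$, and $\beta\in\mathbb R$ with $F(x+t_jv_j)<g(x)+\beta t_j$. Applying (4.6) with $t$ equal to a fixed large multiple of $t_j$ gives $\langle x^*,v\rangle\le0$. Therefore $v\in K(x)^\circ$.

Conversely, let $v\in K(x)^\circ\setminus K(x)^\perp$. By (4.4), the pair $(x,tv)$ is admissible for small $t>0$, so $dF(x)(v)\le0$. Now (2.1) yields $\widehat\partial^\infty F(x)=K(x)$, and Lemma 4.1 completes the proof. ∎

We can now answer the question of Section 1.

**Theorem 4.5 (characterization of subdifferential pairs).** *Let $\nu$ be a finite Borel measure on $\mathbb R^n$. Let $D$ be a measurable field of closed convex sets, possibly empty, and let $K$ be a measurable field of nonempty closed convex cones. The following are equivalent:*

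**(i)** *There is a function $f:\mathbb R^n\to\bar{\mathbb R}$, finite a.e., such that $\widehat\partial f=D$ and $\widehat\partial^\infty f=K$ a.e.*

**(ii)** *For every continuous $f_0:\mathbb R^n\to\mathbb R$ and every $\varepsilon>0$, there is a continuous marginal function $\mu$ with $|\mu-f_0|\le\varepsilon$ such that $\widehat\partial\mu=D$ and $\widehat\partial^\infty\mu=K$ a.e.*

**(iii)** *The following conditions hold for a.e. $x$:*

- $(\mathcal A_1)$ *If $D(x)\ne\emptyset$, then $K(x)=\operatorname{rec}D(x)$ and $D(x)-D(x)\subset T_\nu(x)^\perp$. If $D(x)=\emptyset$, then $K(x)\ne\mathbb R^n$.*
- $(\mathcal A_2)$ $K(x)\subset V_\nu(x)^\perp$.
- $(\mathcal A_3)$ $T_\nu(x)\subset K(x)^\circ\cup(-K(x)^\circ)$.

*Proof.* Implication (ii)⇒(i) is trivial, and (i)⇒(iii) follows from Theorem 3.1 and Lemma 2.3. Assume (iii).

We cover almost all of $\mathbb R^n$ by countably many disjoint compact sets $E$ with the following properties:

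1. $E$ is totally disconnected, and it is either a singleton or free of atoms of $\nu$.
2. Conditions $(\mathcal A_1)$–$(\mathcal A_3)$ and the inclusion $P(x;E)\subset T_\nu(x)$ hold at every $x\in E$.
3. $V_\nu$ is tangent to curves on $E$, and $K$ is continuous on $E$.
4. One of the cases (a)–(c) below holds throughout $E$.

To obtain total disconnectedness, remove a countable dense family of null hyperplanes perpendicular to each coordinate axis. The other properties come from inner regularity, Lusin's theorem, and Lemmas 2.2–2.4, with the last lemma applied to the least-norm selection of $D$. All these properties pass to compact subsets, so an exhaustion gives the required family.

For each $E$, we construct a continuous function $f_E$ having the required subdifferentials a.e. on $E$.

• *Case (a), where $D$ is nonempty and continuous on $E$, and some $g\in C^1(\mathbb R^n)$ satisfies $\nabla g\in D$ on $E$.* By $(\mathcal A_1)$, Lemma 4.2 applies to the field $D-\nabla g$. Apply Lemma 4.1 to the resulting function and add $g$. This gives $\widehat\partial f_E=D$ on $E$, and therefore $\widehat\partial^\infty f_E=\operatorname{rec}D=K$ there.

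• *Case (b), where $D=\emptyset$ and $K\subset T_\nu^\perp$ on $E$.* Apply Lemma 4.2 to $K$. Support functions of cones take only the values $0$ and $\infty$. Hence we obtain the indicator of a set $S\supset E$ with $\widehat N(x;S)=K(x)$ on $E$. Since $K(x)\ne\mathbb R^n$, no point of $E$ is isolated in $S$.

By property 1, we can thus choose finite sets $Z_j\subset S$ with $\nu(Z_j\cap E)=0$ and $d(x,Z_j)\le4^{-j}$ on $E$. Take Lipschitz functions $\phi_j:\mathbb R^n\to[0,1]$ equal to $1$ on $Z_j$ and satisfying $\nu(E\cap\{\phi_j>0\})\le2^{-j}$. Put
$$
g:=-\sum_j2^{-j}\phi_j,\qquad F:=g+\delta_S.
$$
By the Borel–Cantelli lemma, for a.e. $x\in E$ there is $J$ such that $\phi_j(x)=0$ for all $j>J$. For a constant $L\ge0$ and all $u$, we then have
$$
g(u)-g(x)\le L\|u-x\|-\sum_{j>J}2^{-j}\phi_j(u).
$$
Consequently, $dF(x)(h)<\infty$ exactly when $h\in T(x;S)$, and so $\widehat\partial^\infty F(x)=K(x)$. If $j>J$ and $z_j\in Z_j$ is nearest to $x$, then $z_j\ne x$ and
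$$
\frac{F(z_j)-F(x)}{\|z_j-x\|}\le L-2^j.
$$
Thus $\widehat\partial F(x)=\emptyset$, and Lemma 4.1 supplies $f_E$.

• *Case (c), where $D=\emptyset$ and $K\not\subset T_\nu^\perp$ on $E$.* By $(\mathcal A_3)$, no $K(x)$ with $x\in E$ is a subspace. Conditions $(\mathcal A_2)$ and $(\mathcal A_3)$ allow us to apply Lemma 4.4, which gives $\widehat\partial^\infty f_E=K$ on $E$. At a.e. point of $E$ where $\widehat\partial f_E(x)\ne\emptyset$, Theorem 3.1 would give
$$
K(x)=\operatorname{rec}\widehat\partial f_E(x)\subset\widehat\partial f_E(x)-\widehat\partial f_E(x)\subset T_\nu(x)^\perp.
$$
This is excluded in the present case, so $\widehat\partial f_E=\emptyset$ a.e. on $E$.

It remains to glue these functions together. Enumerate the sets as $E_1,E_2,\dots$, and choose $\rho_j\in(0,1]$ such that $E_j$ is at distance at least $2\rho_j$ from all the earlier sets. Starting from $f_0$, suppose that a continuous $f_{j-1}$ has been constructed.

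Being compact and totally disconnected, $E_j$ splits into finitely many disjoint compact sets of arbitrarily small diameter. Hence there are an open set $O_j\supset E_j$, contained in the $\rho_j$-neighborhood of $E_j$, and a locally constant function $c_j$ on $O_j$ such that
$$
|f_{E_j}+c_j-f_{j-1}|\le2^{-j}\varepsilon\rho_j^2\quad\text{on }O_j.
$$
Take a continuous cutoff $0\le\chi_j\le1$ supported in $O_j$ and equal to $1$ near $E_j$. Set
$$
f_j:=f_{j-1}+\chi_j\,(f_{E_j}+c_j-f_{j-1}).
$$
The functions $f_j$ converge uniformly to a continuous function $\mu$ satisfying
$$
|\mu-f_0|\le\varepsilon\quad\text{and}\quad|\mu-f_j|\le\varepsilon\,d(\cdot,E_j)^2\quad\text{for all }j\ge1.
$$
Since $f_j-f_{E_j}$ is locally constant near $E_j$, we get $d\mu(x)=df_{E_j}(x)$ for all $x\in E_j$. Thus $\mu$ has the required subdifferentials a.e. It is a marginal function by the observation in Section 2. ∎

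The following example shows that neither $T_\nu$ nor $V_\nu$ alone determines the answer.

**Example 4.6 (three measures in the plane).** Let $C$ be the middle-thirds Cantor set with its natural measure $\kappa$.

**(i)** For Lebesgue measure on a square, $T_\nu=V_\nu=\mathbb R^2$ by the density theorem and Section 2. Hence $K=\{0\}$, and $D$ is empty or a singleton.

**(ii)** Let $\nu$ be $\kappa$ placed on the horizontal axis. A Lipschitz function of one variable has zero derivative a.e. on the preimage of a Lebesgue null set, so $V_\nu=\{0\}$ by Lemma 2.3. The cone $T_\nu$ is the horizontal axis, since $\nu$ has no atoms. A nonempty $D(x)$ can be any closed interval in a vertical line. Where $D(x)=\emptyset$, the cone $K(x)$ can be any closed convex cone contained in the right or left half-plane. For instance, it can be a sector whose opening varies measurably with $x$.

**(iii)** For $\nu=\kappa\otimes\kappa$, we again have $V_\nu=\{0\}$. A set of positive measure has relative measure arbitrarily close to one in suitable construction squares. Since $C-C=[-1,1]$, it cannot avoid any $U\in\mathcal U$, and so $T_\nu=\mathbb R^2$. Thus $K(x)$ must be $\{0\}$ or a ray. Every measurable field of rays occurs, with $D=\emptyset$.

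## 5 Applications to Variational Calculus

The exact sum rules of [10, Theorem 5.3] assume calmness and a metric qualification condition. We determine the measures for which such assumptions can be dropped almost everywhere.

**Corollary 5.1 (singular sum rule).** *The following are equivalent:*

**(i)** *$\nu$ is absolutely continuous with respect to Lebesgue measure.*

**(ii)** *Every continuous marginal function satisfies $\widehat\partial^\infty\mu=\{0\}$ a.e.*

**(iii)** *All continuous $f_1,f_2$ satisfy $\widehat\partial^\infty(f_1+f_2)=\widehat\partial^\infty f_1+\widehat\partial^\infty f_2$ a.e.*

*Moreover, $\nu$ is singular if and only if some continuous marginal function has nonzero singular regular subgradients a.e.*

*Proof.* Condition $(\mathcal A_2)$ gives (i)⇒(ii). Clearly (ii)⇒(iii), and the choice $f_2=-f_1$ gives (iii)⇒(ii).

On the set where $V_\nu\ne\mathbb R^n$, choose a measurable unit field $e\perp V_\nu$ and put $K:=\mathbb R_+e$. Elsewhere put $K:=\{0\}$. Together with $D:=\emptyset$, this field satisfies $(\mathcal A_1)$–$(\mathcal A_3)$. Theorem 4.5 and (2.2) now give (ii)⇒(i), as well as the required function for singular $\nu$. The remaining implication follows by applying (i)⇒(ii) to the absolutely continuous part of $\nu$. ∎

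**Corollary 5.2 (regular sum rule).** *The cone $T_\nu(x)$ spans $\mathbb R^n$ a.e. if and only if, for all continuous $f_1,f_2$, the equality*
$$
\widehat\partial(f_1+f_2)(x)=\widehat\partial f_1(x)+\widehat\partial f_2(x)
$$
*holds at a.e. point where its right-hand side is nonempty.*

*Proof.* The inclusion "$\supset$" always holds. If $T_\nu$ spans $\mathbb R^n$, the left-hand side has at most one element a.e. by Theorem 3.1, and equality follows.

Otherwise Lemma 2.2 gives a compact set $E$ of positive measure with $\widehat N(x;E)\ne\{0\}$ on $E$. For $d:=d(\cdot,E)$ we then have $\widehat\partial d(x)\ne\{0\}$ on $E$, since this set is the intersection of $\widehat N(x;E)$ with the unit ball [10, Lemma 2.2]. Put
$$
\theta(s):=\log\log(3+1/s),\qquad f_1:=d\sin^2\theta(d),\qquad f_2:=d\cos^2\theta(d),
$$
with $f_1=f_2=0$ on $E$. Choose $t_j\downarrow0$ with $\sin\theta(t_j)=0$. As $t\downarrow0$, we have $\theta(\lambda t)-\theta(t)\to0$ locally uniformly in $\lambda>0$. Hence $f_1(x+t_jh)=o(t_j)$ for all $x\in E$ and all $h$, which gives $\widehat\partial f_1(x)=\{0\}$. Similarly $\widehat\partial f_2(x)=\{0\}$. Since $f_1+f_2=d$, the equality fails on $E$. ∎

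The next consequence bounds the size of the sets on which singular subdifferentials are large. The upper bound is in the spirit of the contingent theorems of [17, Chapter IX].

**Corollary 5.3 (size of singular sets).** *Let $f$ be lower semicontinuous and $1\le k\le n$. Then*
$$
\Sigma_k:=\{x\in\operatorname{dom}f\mid\dim\widehat\partial^\infty f(x)\ge k\}
$$
*satisfies $\mathcal H^{n-k+1}(\Sigma_k)=0$. For some continuous marginal function, $\Sigma_k$ has Hausdorff dimension $n-k+1$.*

*Proof.* Put $s:=n-k+1$ and $K:=\widehat\partial^\infty f$. The set $\Sigma_k$ is analytic. If $\mathcal H^s(\Sigma_k)>0$, then by [6] it contains a compact set $E$ with $0<\mathcal H^s(E)<\infty$. Apply Lemma 2.2 and Theorem 3.1 to $\mathcal H^s|_E$. After shrinking $E$, we may suppose that $P(x;E)\subset K(x)^\circ\cup(-K(x)^\circ)$ on $E$.

For $e$ in the relative interior of $K(x)$, the space $e^\perp\cap\operatorname{span}K(x)$ meets $K(x)^\circ$ only at the origin. It contains a subspace $L$ of dimension $k-1$, and $L\cap P(x;E)=\{0\}$. Therefore the projection along $L$ is bi-Lipschitz on $E$ near $x$, and $E$ is $s$-rectifiable. For $\nu:=\mathcal H^s|_E$ we get $\dim V_\nu=s$ a.e. Then $(\mathcal A_2)$ gives $\dim K\le k-1$ a.e., a contradiction.

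For sharpness, take a compact Lebesgue null set $Z\subset\mathbb R$ of Hausdorff dimension one. Apply Lemma 4.4 to
$$
E:=Z\times\{0\}^{k-1}\times[0,1]^{n-k},\qquad K:=\mathbb R_+\times\mathbb R^{k-1}\times\{0\}^{n-k}.\qquad∎
$$

## 6 Parametric Programming on Compact Sets of Parameters

The representation of continuous functions in Section 2 uses a degenerate constraint. We now show that continuous fields of rays can be realized at *every* point of a compact set by a single $C^1$ constraint with nonvanishing gradient. Such a constraint satisfies the qualification condition imposed on the lower-level constraints in [10, Lemma 6.5].

**Theorem 6.1 (singular directions of smooth programs).** *Let $e$ be a continuous unit vector field on a compact set $E\subset\mathbb R^n$. The following are equivalent:*

**(i)** *Some function $f$, finite on $E$, satisfies $e(x)\in\widehat\partial^\infty f(x)$ for all $x\in E$.*

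**(ii)** *The field $e^\perp$ is tangent to curves on $E$.*

**(iii)** *There is $c\in C^1(\mathbb R^n\times\mathbb R)$ with $\nabla c\ne0$ on $\{c=0\}$ such that $\mu(x):=\min\{y\mid c(x,y)\le0\}$ is continuous on $\mathbb R^n$, is of class $C^\infty$ outside $E$, and satisfies $\widehat\partial^\infty\mu(x)=\mathbb R_+e(x)$ for all $x\in E$.*

*Proof.* Implication (iii)⇒(i) is trivial, and (i)⇒(ii) follows from Theorem 3.1(ii). Assume (ii), and take $g$ from Lemma 4.3. At a point $z=(x,g(x))$ of its graph $\Gamma$, define
$$
\xi(z):=(e(x),0)\ \text{ if }x\in E,\qquad\xi(z):=\frac{(\nabla g(x),-1)}{\sqrt{1+\|\nabla g(x)\|^2}}\ \text{ if }x\notin E.
$$
Let $u\notin E$ tend to $x\in E$. By (4.3), $\langle\nabla g(u),h\rangle\to\infty$ whenever $\langle e(x),h\rangle>0$. Hence $\|\nabla g(u)\|\to\infty$ and $\nabla g(u)/\|\nabla g(u)\|\to e(x)$. Thus $\xi$ is continuous on $\Gamma$.

We also have $\xi(z)\perp P(z;\Gamma)$, by (4.3) over $E$ and by smoothness elsewhere. Consequently, $\langle\xi(z),z'-z\rangle=o(\|z'-z\|)$ uniformly on compact subsets of $\Gamma$. Whitney's extension theorem [18] gives $c_0\in C^1(\mathbb R^{n+1})$ with $c_0=0$ and $\nabla c_0=\xi$ on $\Gamma$.

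Near each $z\in\Gamma$, the hypersurface $\{c_0=0\}$ coincides with $\Gamma$ by invariance of domain. Its two local sides contain $z+t\xi(z)$ and $z-t\xi(z)$ for small $t>0$. These points lie below and above $\Gamma$, respectively; over $E$ this follows from (4.3). So $c_0(x,y)$ has the sign of $g(x)-y$ on an open neighborhood of $\Gamma$.

Take a smooth cutoff $0\le\chi\le1$ supported in this neighborhood and equal to $1$ near $\Gamma$. Put
$$
c:=\chi c_0+(1-\chi)\operatorname{sgn}(g(x)-y).
$$
Then $c\in C^1$, $\{c=0\}=\Gamma$, and $\{c\le0\}=\operatorname{epi}g$. Thus $\mu=g$ and $\widehat N(z;\operatorname{epi}\mu)=\mathbb R_+\xi(z)$, which proves (iii). ∎

For singular $\nu$, Lemma 2.3 and (2.2) show that Theorem 6.1 applies on compact sets of nearly full measure. It also applies, with any continuous $e$, to every compact set with $\mathcal H^1(E)=0$. In particular, it covers all compact Lebesgue null subsets of the line.

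One might therefore expect every compact Lebesgue null set to carry nonzero singular subgradients of some function. This is false for all $n\ge2$. The construction below borrows the idea of accumulating segments from the theory of universal differentiability sets; compare Doré and Maleva [9].

**Theorem 6.2 (a small set forcing a trivial singular subdifferential).** *There is a compact set $E\subset\mathbb R^n$ of Hausdorff dimension one such that every function $f:\mathbb R^n\to\bar{\mathbb R}$ finite on $E$ satisfies $\widehat\partial^\infty f(x)=\{0\}$ at some $x\in E$.*

*Proof.* Let $Q$ consist of the coordinate unit vectors and their negatives, and let $L_1$ be a segment. Given a finite union of segments $L_k$, choose $\delta_k\le\delta_{k-1}/2$, with $\delta_0:=1$, so small that $L_k$ has a $\delta_k$-net $Z_k\subset L_k$ of at most $\delta_k^{-1-1/k}$ points. Put
$$
L_{k+1}:=L_k\cup(L_k+\delta_kQ)\cup(Z_k+[0,\delta_k]Q),\qquad L:=\bigcup_kL_k,\qquad E:=\operatorname{cl}L.
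$$
The closed balls of radius $3\delta_k$ centered in $Z_k$ cover $E$. Hence $E$ is compact and has Hausdorff dimension one. By construction, $Q\subset T(x;E)$ for every $x\in L$. Moreover, every open ball meeting $E$ contains segments of $L$ in all the directions of $Q$.

Suppose that $\widehat\partial^\infty f\ne\{0\}$ throughout $E$. By (2.1), the countably many sets
$$
A_{q,j}:=\{u\in E\mid f(u+t(q+v))\ge f(u)\text{ whenever }0<t\le1/j,\ \|v\|\le1/j\}
$$
with $q\in Q$ and $j\in\mathbb N$ cover $E$. By Baire's theorem, some $A:=A_{q,j}$ is dense in $E\cap B$ for an open ball $B$ meeting $E$. Choose a segment $\{a+sq\mid0\le s\le b\}\subset L\cap B$ with $0<b\le1/j$, and consider the nondecreasing function
$$
\psi(s):=\inf\{f(a+s'q)\mid s\le s'\le b\}\in[-\infty,\infty).
$$
There are $s\in(0,b)$ and $C\ge0$ such that, with $x:=a+sq$,
$$
\psi(s+r)\le f(x)+Cr\quad\text{for all small }r>0.
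$$
Indeed, if $\psi$ is finite on $(0,b)$, take a point of differentiability. Otherwise take $s$ to the left of a point where $\psi=-\infty$.

Let $u\in A\setminus\{x\}$ be close to $x$, and put $r:=j\|u-x\|$. For $s'\in[s+r,b]$ and $t:=s'-s$, we have
$$
a+s'q=u+t\Big(q+\frac{x-u}t\Big),\qquad\frac{\|x-u\|}t\le\frac1j.
$$
The definition of $A$ therefore gives $f(u)\le\psi(s+r)\le f(x)+Cj\|u-x\|$. Hence $df(x)<\infty$ on $T(x;A)=T(x;E)$, which contains $Q$. By (2.1), $\widehat\partial^\infty f(x)=\{0\}$, a contradiction. ∎

**Remark 6.3 (measures versus sets).** For $n\ge2$, every measure carried by the set $E$ of Theorem 6.2 is singular. By Corollary 5.1, for each such measure some continuous marginal function has nonzero singular regular subgradients almost everywhere. No function has them everywhere on $E$. The dimension of $E$ cannot be lowered, since Theorem 6.1 applies to all compact sets with $\mathcal H^1(E)=0$.

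## 7 Conclusions

Conditions $(\mathcal A_1)$–$(\mathcal A_3)$ describe all pairs of regular and singular regular subdifferentials on $\mathbb R^n$, up to null sets of any given measure. Continuous marginal functions already realize every such pair. The description also identifies the measures for which the exact sum rules need no qualification conditions.

Three questions remain open here. The first is to characterize the sets $\{x\mid\widehat\partial^\infty\mu(x)\ne\{0\}\}$ exactly; Theorem 6.2 shows that Lebesgue measure alone does not decide this. The second is to find the additional restrictions imposed by $C^2$ data satisfying a constraint qualification. The third is to extend Theorem 4.5 to separable Asplund spaces of parameters.
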